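\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\title{Set-valued convex compositions and $C^1$ superpositions\\ of univariate functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\epi}{epi}
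\DeclareMathOperator{\gr}{gr}

\begin{document}
\maketitle
\thispagestyle{empty}

\begin{abstract}
We consider finite compositions of set-valued convex functions that are defined by linear constraints and by three-dimensional convex cones with piecewise $C^2$ boundary. This covers piecewise $C^2$ convex functions of one variable and their perspectives. We prove that every real-analytic scalarization of such a composition, on a connected open set in two or more variables, satisfies an algebraic differential equation. We prove the same for analytic functions that are superpositions of addition, multiplication, and $C^1$ functions of one variable. Hence, the analytic convex function $\sum_{k\geq1}e^{-kx_1}k^{-x_2}$ has neither representation, even locally. This settles the univariate case of the smooth form of Hilbert's thirteenth problem raised by Kolmogorov and Vitushkin. The main tool is an extension of the gradient to generic germs of continuous functions that retains the chain rule for $C^1$ inner functions.\\[5pt]
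\textbf{Keywords and phrases:} set-valued function, convex function, composition, conic representation, superposition, Hilbert's thirteenth problem, derivation\\[5pt]
\textbf{Mathematics Subject Classification (2020):} 12H05, 26B40, 26E25, 39B22, 49J53, 90C25.
\end{abstract}

\section{Introduction}\label{sec:intro}

Most convex functions that one works with are assembled from simpler ones. Powers, exponentials, and logarithms are combined through linear maps, perspectives, and partial minimization, and a calculus rule accompanies each step. Conic optimization is organized in this way; see \citet{bn}. Apart from the semidefinite cones, its standard cones can all be reduced to cones in $\R^3$, each of which is essentially a convex function of one variable.

These operations are instances of a single one, the \emph{composition} of set-valued convex functions. Within the conjugation theory of \citet{hamel}, this operation is studied in \citet{ararat}, where the aim is to express the conjugate of a composition through the conjugates of its ingredients, with a view toward set-valued risk measures. Such a calculus reduces a function to its ingredients, and it is natural to ask how far the reduction can go. Can every sufficiently regular convex function be composed of univariate ingredients, if we may choose the ingredients, their number, and the intermediate spaces to suit the function?

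Lower bounds for conic representations are usually derived from the factorization theorem of \citet{gpt}. In this way, \citet{fawzi}, \citet{averkov}, and \citet{saunderson} exhibit convex sets that cannot be represented through products of small cones. Their obstructions come from the facial structure of the set. The epigraph of a function with positive definite Hessian has no such structure to exploit.

For these functions, the question is a convex counterpart of Hilbert's thirteenth problem. By \citet{kolmogorov} (see also \citet{arnold}), every continuous function on a cube is a superposition of addition and \emph{continuous} functions of one variable. In contrast, a superposition of \emph{infinitely differentiable} functions of one variable satisfies an algebraic differential equation, by a counting argument that goes back to \citet{hilbert}, and \citet{ostrowski} showed that the analytic function $\sum_{k}q^kk^{-s}$ satisfies no such equation. The counting argument needs more and more derivatives of the ingredients as the superposition grows, so it does not apply to ingredients of a fixed finite smoothness. For those, \citet{vit54} proved that some $C^r$ function of $n$ variables is not a superposition of $C^\ell$ functions of $k$ variables when $n/r>k/\ell$ and $\ell\geq1$. This gives no information about analytic functions. It is a question of Kolmogorov and Vitushkin whether some analytic function of two variables fails to be a superposition of addition and $C^1$ functions of one variable; see \citet{vk} and \citet{vit04}. The closest result that we know concerns sums $\sum_j p_j\cdot(g_j\circ t_j)$ in which the continuous weights $p_j$ and the $C^1$ inner functions $t_j$ are \emph{fixed in advance}: some analytic function is not of this form \citep{vk}. To our knowledge, the question itself has remained open.

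In this paper, we show that the differential equation survives when the ingredients cannot be differentiated often enough to derive it. Theorem~\ref{thm:convex} establishes this for set-valued convex compositions with piecewise $C^2$ univariate ingredients. Theorem~\ref{thm:super} establishes it for superpositions of arbitrary depth in which continuous univariate functions are applied to $C^1$ arguments. All ingredients may depend on the represented function. After the substitution $q=e^{-x_1}$, Ostrowski's function is convex with positive definite Hessian, so one example settles both problems (Corollary~\ref{cor:zeta}). We do not treat general ingredients of two or more variables, nor arbitrary nonsmooth convex ingredients.

Both results follow from Theorem~\ref{thm:chain}, which assigns formal derivatives to continuous functions so that the chain rule holds for all $C^1$ inner functions at once. This is possible because the nonsmooth parts of functions with transversal level sets are algebraically independent. To prove the independence, we turn a minimal algebraic relation into a nondegenerate system of functional equations, and we show that continuous solutions of such a system are generically $C^1$. The latter step uses integration along level sets, a classical device for linear superpositions \citep{vk} and in the regularity theory of functional equations \citep{jarai}.

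Section~\ref{sec:prelim} collects the notions that we need from set-valued analysis and algebra. The results are stated in Section~\ref{sec:comp}. Theorem~\ref{thm:chain} is proved in Section~\ref{sec:chain}, and the other two theorems are derived from it in Section~\ref{sec:proofs}. Section~\ref{sec:conc} lists the cases that are left open.

\section{Preliminaries}\label{sec:prelim}

Our references are \citet{rock} for convex analysis and \citet[Chapter~VIII]{lang} for field theory. Throughout, $n\geq2$.

\subsection{Set-valued functions}

Let $\G(\R^q)$ be the complete lattice of closed convex subsets of $\R^q$. It contains the lattices associated with ordering cones, and we will not need an ordering. A function $R\colon\R^n\to\G(\R^q)$ is \emph{convex} if $\gr(R)\coloneqq\{(x,z)\mid z\in R(x)\}$ is a convex set. For $z^\ast\in\R^q$, its \emph{scalarization} is
\[
\varphi_{R,z^\ast}(x)\coloneqq\inf_{z\in R(x)}\ip{z^\ast,z},\quad x\in\R^n.
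\]
Following \citet{ararat}, we define the \emph{composition} of $F\colon\R^m\to\G(\R^q)$ and $G\colon\R^n\to\G(\R^m)$ by $F\circ G(x)\coloneqq\cl\co\bigcup_{y\in G(x)}F(y)$. Closed convex hulls do not affect infima of linear functions, so that
\begin{equation}\label{eq:scal}
\varphi_{F\circ G,z^\ast}(x)=\inf_{y\in G(x)}\varphi_{F,z^\ast}(y);
\end{equation}
see \citet[Proposition~3.3]{ararat}. Longer compositions are bracketed from the left, that is, $F\circ G\circ H\coloneqq(F\circ G)\circ H$. This amounts to taking the closed convex hull once, at the end.

\subsection{Fields and derivations}

All fields have characteristic zero. A \emph{derivation} is an additive map $\delta$ from a field into an extension field such that $\delta(ab)=a\,\delta b+b\,\delta a$. We use the following standard fact repeatedly.

\begin{lemma}\label{lem:der}
Let $\F\subseteq\mathbb L\subseteq\mathbb M$ be fields and let $B$ be a transcendence basis of $\mathbb L$ over $\F$. Every derivation $\F\to\mathbb M$ has exactly one extension to a derivation $\mathbb L\to\mathbb M$ with prescribed values on $B$.
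\end{lemma}

Two extensions $\mathbb L_1,\mathbb L_2$ of $\F$ inside a common field are \emph{linearly disjoint} over $\F$ if elements of $\mathbb L_1$ that are linearly independent over $\F$ remain so over $\mathbb L_2$. The condition is symmetric in $\mathbb L_1,\mathbb L_2$. Applied to monomials, it yields the same implication for algebraic independence. We write $\mathbb L_1\mathbb L_2$ for the field generated by $\mathbb L_1\cup\mathbb L_2$.

\subsection{Generic germs}\label{sec:germs}

Let $U\subseteq\R^n$ be a nonempty open set. Using Zorn's lemma, we fix a maximal family $\U$ of nonempty open subsets of $U$ that is closed under finite intersections. By maximality, an open subset of $U$ that meets every member of $\U$ is itself a member. Therefore, if $W\in\U$ and $V\subseteq W$ is open, then
\begin{equation}\label{eq:ultra}
V\in\U\quad\text{or}\quad W\setminus\cl V\in\U.
\end{equation}
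In particular, dense open subsets of members are members.

We consider continuous real functions defined on members of $\U$, and we identify two of them if they agree on a member. The resulting \emph{germs} form a ring $\K\supseteq\R$. By \eqref{eq:ultra}, a germ that is not zero has a representative without zeros, so $\K$ is a field. The germs of $C^1$ functions form a subfield $\E$, and the components of the gradient $\nabla\colon\E\to\K^n$ are derivations.

For $t\in\E$, let $\K_t$ be the subfield of germs with a representative that has the form $\alpha\circ t$ near each point, where $\alpha$ is continuous and may depend on the point. Let $\E_t\coloneqq\E\cap\K_t$. If $\nabla t=0$, then $\K_t$ consists of germs of locally constant functions. If $\nabla t\neq0$, then $t$ is a submersion on a member of $\U$, and differentiating $\alpha$ defines a derivation $d/dt\colon\E_t\to\K_t$ with $\nabla a=(da/dt)\nabla t$.

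Finally, suppose that $\nabla t$ and $\nabla\tilde t$ are nonzero. If they are proportional over $\K$, then $t$ and $\tilde t$ have locally the same level sets on a member of $\U$, so that $\K_t=\K_{\tilde t}$. Otherwise, the two gradients are linearly independent at every point of some member, and we call $t,\tilde t$ \emph{transversal}.

\section{Compositions of univariate ingredients}\label{sec:comp}

We call a closed convex cone $C\subseteq\R^3$ \emph{admissible} if it is polyhedral, or if it has nonempty interior and its boundary is a $C^2$ surface outside finitely many rays. We call a function $F\colon\R^m\to\G(\R^q)$ \emph{elementary} if
\[
\gr(F)=\{(y,z)\mid L_j(y,z)\in C_j\text{ for }j=1,\dots,N\}
\]
for some affine maps $L_j$ into $\R^3$ and admissible cones $C_j$. The numbers $m,q,N$ are unrestricted.

\begin{remark}\label{rem:examples}
Let $g\colon\R\to\R\cup\{+\infty\}$ be proper, closed, convex, and $C^2$ on its domain outside a finite set. The closed cone generated by $\{1\}\times\epi(g)$, which is the epigraph of the closed perspective of $g$, is admissible. Hence, the elementary functions include all polyhedral convex functions and all functions $y\mapsto(g_1(y_1),\dots,g_m(y_m))+\R^m_+$ with $g_1,\dots,g_m$ as above. The three-dimensional second-order, exponential, and power cones are admissible.
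\end{remark}

A function $f\in C^r(U)$ satisfies an \emph{algebraic differential equation} of order at most $r$ on $U$ if $Q((\partial^\nu f)_{|\nu|\leq r})=0$ on $U$ for some nonzero real polynomial $Q$. Our first theorem concerns convex compositions. It requires no constraint qualification and no attainment of infima.

\begin{theorem}\label{thm:convex}
Let $R\colon\R^n\to\G(\R^q)$, $n\geq2$, be a composition of finitely many elementary functions, and let $z^\ast\in\R^q$. Suppose that $\varphi_{R,z^\ast}$ is finite and $C^\infty$ on a nonempty open set $U$. Then, it satisfies an algebraic differential equation on some nonempty open subset of $U$. If it is real-analytic on $U$ and $U$ is connected, then the equation holds on all of $U$.
\end{theorem}

The second theorem does not involve convexity. A \emph{scheme} of length $N$ is a list of real polynomials $p_1,\dots,p_{N+1}$, where $p_j$ has $n+j-1$ variables. Together with univariate functions $g_1,\dots,g_N$, it defines a \emph{superposition} $f$ through
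\begin{equation}\label{eq:scheme}
t_j=p_j(x,u_1,\dots,u_{j-1}),\quad u_j=g_j(t_j)\quad(1\leq j\leq N),\qquad f=p_{N+1}(x,u_1,\dots,u_N).
\end{equation}
Every finite expression built from addition, multiplication, and univariate functions has this form.

\begin{theorem}\label{thm:super}
Fix a scheme of length $N$ and an integer $r$ with $\binom{n+r}{n}>n+N(r+1)$. There is a nonzero polynomial $Q$, depending only on the scheme and on $r$, with the following property. If $f\in C^r(U)$ is given by \eqref{eq:scheme} on an open set $U\subseteq\R^n$, where each $g_j$ is continuous and each $t_j$ belongs to $C^1(U)$, then $Q((\partial^\nu f)_{|\nu|\leq r})=0$ on $U$.
\end{theorem}

\begin{remark}
The condition on the $t_j$ is automatic if all $g_j$ are $C^1$. It cannot be weakened to Lipschitz continuity, since the inner functions in Kolmogorov's theorem can be chosen Lipschitz \citep{fridman}. Because $n\geq2$, every large $r$ qualifies. For $n=2$ and $N\geq1$, one may take $r=2N$.
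\end{remark}

We apply both theorems to the function
\[
\zeta(x_1,x_2)\coloneqq\sum_{k=1}^\infty e^{-kx_1}k^{-x_2},\quad x_1>0,\ x_2\in\R.
\]
It is real-analytic. Each term is the exponential of a linear function, and the first two of these linear functions are independent, so the Hessian of $\zeta$ is positive definite. The next lemma is due to \citet{ostrowski}; we include its short proof.

\begin{lemma}\label{lem:ost}
The function $\zeta$ satisfies no algebraic differential equation on any nonempty open set.
\end{lemma}

\begin{proof}
By analyticity, such an equation would hold on the whole half-plane. Take one for which $Q$ has the least degree. Put $q=e^{-x_1}$ and $z_k=k^{-x_2}$. By unique factorization, the functions $z_p$ with $p$ prime are algebraically independent, and each $z_k$ is a monomial in them. Thus, we may treat
\[
\partial^\nu\zeta=\sum_{k\geq1}(-k)^{\nu_1}(-\log k)^{\nu_2}z_kq^k
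\]
as a power series in $q$ whose coefficients are polynomials in the indeterminates $z_p$. Let $Q_\nu$ be the partial derivatives of $Q$ evaluated at these series. By minimality, they are not all zero. Let $q^m$ be the lowest power that occurs in any of them, and let $c_\nu$ be its coefficient in $Q_\nu$. Differentiating the equation with respect to $z_p$ and taking the coefficient of $q^{m+p}$ gives $\sum_\nu c_\nu(-p)^{\nu_1}(-\log p)^{\nu_2}=0$ for every prime $p$. Letting $p\to\infty$ shows that all $c_\nu$ vanish, which is a contradiction.
\end{proof}

\begin{corollary}\label{cor:zeta}
Let $U\subseteq(0,+\infty)\times\R$ be nonempty and open.
\begin{enumerate}[(i)]
\item No scalarization of a finite composition of elementary functions agrees with $\zeta$ on $U$.
\item No finite superposition of addition, multiplication, and $C^1$ functions of one variable agrees with $\zeta$ on $U$.
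\end{enumerate}
\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:ost} with Theorems~\ref{thm:convex} and~\ref{thm:super}.
\end{proof}

\begin{remark}
Let $\mathbb P\{\xi=k\}=2^{-k}$ for $k\geq1$. For $x_1>0$, the entropic risk of the portfolio $x_1\xi+x_2\log\xi$ equals $\log\zeta(x_1+\log2,x_2)$. Since translations and $z\mapsto[e^{\ip{z^\ast,z}},+\infty)$ are elementary, Corollary~\ref{cor:zeta}(i) applies to this risk function as well. With finitely many scenarios, the entropic risk of a portfolio is such a scalarization, using one exponential cone per scenario.
\end{remark}

The following chain rule is the source of both theorems. The fields in it are those of Section~\ref{sec:germs}.

\begin{theorem}\label{thm:chain}
There are derivations $D_1,\dots,D_n\colon\K\to\K$ such that $D\coloneqq(D_1,\dots,D_n)$ has the following properties:
\begin{enumerate}[(i)]
\item $Da=\nabla a$ for every $a\in\E$.
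\item For every $t\in\E$ and $a\in\K_t$, there is $a'\in\K_t$ with $Da=a'\,\nabla t$.
\end{enumerate}
\end{theorem}

Since $a'$ belongs to $\K_t$ again, the rule can be applied any number of times.

\section{Proof of Theorem~\ref{thm:chain}}\label{sec:chain}

The proof is prepared in three steps. We first describe linear independence over $\K_t$ geometrically, then prove a regularity result, and finally deduce algebraic independence from it.

\subsection{Independence along level sets}

Let $A\colon W\to\R^{m\times d}$ be continuous on an open set $W$, with $d\geq1$, and let $t$ be a $C^1$ submersion on $W$. We call $S\subseteq W$ \emph{$A$-determining} if $\bigcap_{x\in S}\ker A(x)=\{0\}$. Such a set is nonempty and has a finite determining subset, which stays determining when its points are moved slightly. Consequently, dense subsets of determining sets are determining, and for each open $V\subseteq W$,
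\begin{equation}\label{eq:open}
\{\tau\in\R\mid V\cap\{t=\tau\}\text{ is $A$-determining}\}\ \text{ is open}.
\end{equation}
We say that $A$ is \emph{$t$-regular} on $W$ if the set in \eqref{eq:open} is nonempty for every nonempty open $V\subseteq W$.

\begin{lemma}\label{lem:level}
Let $t\in\E$ with $\nabla t\neq0$.
\begin{enumerate}[(i)]
\item If the columns of $A\in\K^{m\times d}$ are linearly independent over $\K_t$, then $A$ is $t$-regular on some member of $\U$.
\item The fields $\E$ and $\K_t$ are linearly disjoint over $\E_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $W\in\U$ be such that $A$ is defined and $t$ is a submersion on $W$. Call a nonempty open set $V\subseteq W$ \emph{bad} if the set in \eqref{eq:open} is empty. Nonempty open subsets of bad sets are bad.

In a bad set $V$, choose a level $\tau_0$ and finitely many points $x^l\in V\cap\{t=\tau_0\}$ so that the rank of the matrix formed by stacking the $A(x^l)$ is as large as possible. This rank is less than $d$. Move the points along $C^1$ curves $x^l(\tau)$ with $t(x^l(\tau))=\tau$. By maximality, the stacked matrix has constant rank for $\tau$ near $\tau_0$, and its kernel is contained in $\ker A(x)$ for every $x\in V\cap\{t=\tau\}$. The kernel therefore contains a nonzero vector $v(\tau)$ that depends continuously on $\tau$, and $A\,(v\circ t)=0$ on a nonempty open subset of $V$.

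Let $B$ be the union of the bad sets. A maximal disjoint family of subsets of the kind just constructed has a union that is dense in $B$. If $B\in\U$, then the functions $v\circ t$ on this family define a nonzero element of $\K_t^d$ annihilated by $A$, contrary to the hypothesis. Hence, $W\setminus\cl B\in\U$, and $A$ is $t$-regular on this set.

(ii) Let the entries of $A\in\E^{1\times d}$ be linearly independent over $\E_t$. The vectors $v(\tau)$ above can now be chosen $C^1$, so the same argument shows that $A$ is $t$-regular on a member of $\U$. If $Av=0$ for a nonzero $v\in\K_t^d$, then this member has a nonempty open subset on which $v$ is a nowhere vanishing function of $t$ annihilated by $A$. That subset is bad, which is impossible.
\end{proof}

\subsection{Regularity of nondegenerate systems}

In this subsection and the next, $t_1,\dots,t_N\in\E$ have nonzero gradients and are pairwise transversal. We write $\K_i\coloneqq\K_{t_i}$ and $\E_i\coloneqq\E_{t_i}$.

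\begin{proposition}\label{prop:reg}
Let $a=(a_1,\dots,a_N)$ with $a_i\in\K_i^{d_i}$, $d_i\geq1$. Let $P$ be a vector of polynomials over $\E$ in the corresponding blocks of variables $z_1,\dots,z_N$, with $P(a)=0$. Suppose that, for each $i$, the columns of the Jacobian matrix $A_i\coloneqq\partial_{z_i}P(a)$ are linearly independent over $\K_i$. Then, all entries of $a$ belong to $\E$.
\end{proposition}

\begin{proof}
We regard $P$ as a $C^1$ function of $(x,z)$. Choose $W\in\U$ on which the equation holds, each $a_i$ is locally a function of $t_i$, the gradients of the $t_i$ are nonzero and pairwise independent, and each $A_i$ is $t_i$-regular (Lemma~\ref{lem:level}). It suffices to show that every nonempty open $G\subseteq W$ has a nonempty open subset on which $a$ is $C^1$. After shrinking $G$, we have $a_i=\alpha_i\circ t_i$ on $G$ with $\alpha_i$ continuous, and each function $t_i$ and each pair $(t_i,t_j)$, $i\neq j$, can be completed to a $C^1$ chart on $G$.

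\smallskip
\noindent\textbf{Step 1: A closed system of levels.} We construct nonempty sets $I_i\subseteq t_i(G)$, each a finite union of compact intervals of positive length, such that for every $i$ and $\tau\in I_i$,
\begin{equation}\label{eq:closed}
\{x\in G\mid t_i(x)=\tau,\ t_j(x)\in\Int I_j\text{ for all }j\neq i\}\ \text{ is $A_i$-determining}.
\end{equation}

Suppose that $I_1,\dots,I_{k-1}$ satisfy \eqref{eq:closed} with the indices restricted to $i,j<k$. Then, the open set $G'\coloneqq G\cap\bigcap_{j<k}t_j^{-1}(\Int I_j)$ is nonempty. Let $O$ be the set of all $\tau$ for which $G'\cap\{t_k=\tau\}$ is $A_k$-determining. It is open by \eqref{eq:open}, and it is dense in $t_k(G')$ by regularity.

Let $i<k$ and $\tau\in I_i$, and let $S$ be the set in \eqref{eq:closed} with $j<k$. Since $\tau\in\cl\Int I_i$ and $t_i$ is a submersion, we have $S\subseteq\cl G'$, so that $t_k(S)\subseteq\cl O$. By transversality, the restriction of $t_k$ to the hypersurface $S$ is an open map. Hence, $S\cap t_k^{-1}(O)$ is dense in $S$ and therefore determining. It has a finite determining subset, so we may replace $O$ here by $\Int I$, where $I\subseteq O$ is a finite union of compact intervals. By \eqref{eq:open}, the same $I$ serves all levels near $\tau$. By the compactness of $I_1,\dots,I_{k-1}$, a single nonempty set $I\subseteq O$ of the required form serves all $i<k$ and $\tau\in I_i$. Taking $I_k\coloneqq I$ completes the induction.

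\smallskip
\noindent\textbf{Step 2: Averaging.} Fix $i$ and $\tau_0\in I_i$. Let $x=X(\tau,s)$, $s\in\R^{n-1}$, be the inverse of a chart with first coordinate $\tau=t_i$, and let $T_j\coloneqq t_j\circ X$. By \eqref{eq:closed}, there is a continuous $\chi\geq0$ with compact support $\Sigma$ such that $X(\tau_0,\Sigma)$ lies in the set in \eqref{eq:closed} and $\int\chi(s)(A_i^\top A_i)(X(\tau_0,s))\,ds$ is positive definite. Thus, there is a continuous matrix function $B$, vanishing outside $\Sigma$, for which
\[
M(\tau)\coloneqq\int B(s)A_i(X(\tau,s))\,ds
\]
is the identity at $\tau_0$. Choose a compact interval $J$ centered at $\tau_0$ such that $X$ is defined on $J\times\Sigma$, the matrix $M$ is invertible on $J$, and $T_j(J\times\Sigma)$ has a compact neighborhood $\Sigma_j\subseteq\Int I_j$ for every $j\neq i$.

Let $j\neq i$, and let $H$ be continuous on $J\times\R^{n-1}$ and zero outside $J\times\Sigma$. Pass to a chart whose first two coordinates are $(t_i,t_j)$ and integrate out the remaining ones. The Jacobian is continuous, so there is a continuous function $\hat H$, supported in $J\times T_j(J\times\Sigma)$, such that
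\begin{equation}\label{eq:push}
\int H(\tau,s)\psi(T_j(\tau,s))\,ds=\int\hat H(\tau,\sigma)\psi(\sigma)\,d\sigma
\end{equation}
for all $\tau\in J$ and bounded Borel $\psi$. Approximate $\hat H$ uniformly by a smooth function supported in $J\times\Sigma_j$ and integrate by parts. It follows that, for every $\eta>0$, there is $C_\eta$ with
\begin{equation}\label{eq:interp}
\Big|\int H(\tau,s)\rho'(T_j(\tau,s))\,ds\Big|\leq\eta\|\rho'\|+C_\eta\|\rho\|
\end{equation}
for all $\tau\in J$ and all $\rho$ that are $C^1$ near $\Sigma_j$. Here, $\|\cdot\|$ is the supremum norm on $\Sigma_j$.

\smallskip
\noindent\textbf{Step 3: Lipschitz continuity.} For $h>0$, define
\[
\omega(h)\coloneqq\max_{k}\,\sup\big\{|\alpha_k(\tau')-\alpha_k(\tau)|\ \big|\ [\tau,\tau']\subseteq I_k,\ 0\leq\tau'-\tau\leq h\big\}.
\]
This is finite, and $\omega(ch)\leq(c+1)\omega(h)$ for $c>0$. In the setting of Step~2, let $[\tau,\tau']\subseteq J\cap I_i$ have length at most $h$, and put
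\[
\Delta_j(s)\coloneqq\alpha_j(T_j(\tau',s))-\alpha_j(T_j(\tau,s)),\quad s\in\Sigma.
\]
Then, $|\Delta_j|\leq C\omega(h)$ for all $j$, and $\Delta_i=\alpha_i(\tau')-\alpha_i(\tau)$ does not depend on $s$. The constants denoted by $C$ do not depend on $\eta,h,\tau,\tau'$.

Fix $\eta>0$. Subtract the equations at $X(\tau,s)$ and $X(\tau',s)$, and use the uniform continuity of $\partial_zP$ on compact sets. For $\tau,\tau'$ in a sufficiently small neighborhood of $\tau_0$, we obtain
\[
\Big|\sum_jA_j(X(\tau_0,s))\Delta_j(s)\Big|\leq\eta\,\omega(h)+Ch,\quad s\in\Sigma.
\]
With $H_j(s)\coloneqq B(s)A_j(X(\tau_0,s))$, multiplication by $B(s)$ and integration give
\begin{equation}\label{eq:incr}
|\Delta_i|\leq\sum_{j\neq i}\Big|\int H_j(s)\Delta_j(s)\,ds\Big|+C\eta\,\omega(h)+Ch.
\end{equation}

For $j\neq i$ and small $h$, we have $\alpha_j=\beta+\rho'$ near $\Sigma_j$, where
\[
\beta(\sigma)\coloneqq\frac1h\int_0^h\alpha_j(\sigma+\xi)\,d\xi,\qquad
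\rho(\sigma)\coloneqq-\frac1h\int_0^h\!\int_0^\xi\alpha_j(\sigma+\theta)\,d\theta\,d\xi.
\]
These functions satisfy
\[
\|\beta\|\leq C,\qquad\|\beta'\|\leq\omega(h)/h,\qquad\|\rho\|\leq Ch,\qquad\|\rho'\|\leq\omega(h).
\]
By \eqref{eq:interp}, applied at $\tau$ and at $\tau'$, the term $\rho'$ contributes at most $2\eta\,\omega(h)+C_\eta h$ to the $j$th integral in \eqref{eq:incr}. The contribution of $\beta$ is
\[
\int_\tau^{\tau'}\!\int H_j(s)\,\partial_\theta T_j(\theta,s)\,\beta'(T_j(\theta,s))\,ds\,d\theta,
\]
whose norm is at most $\eta\,\omega(h)+C_\eta h$, again by \eqref{eq:interp}. Choosing $\eta$ small, we conclude that $|\Delta_i|\leq\frac12\omega(h)+C'h$ for some $C'$, whenever $h$ is small and $\tau,\tau'$ are near $\tau_0$.

Finitely many such neighborhoods cover $I_1,\dots,I_N$. Hence, $\omega(h)\leq\frac12\omega(h)+C''h$ for all small $h$, and each $\alpha_i$ is Lipschitz on $I_i$.

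\smallskip
\noindent\textbf{Step 4: Continuous differentiability.} Take $\tau_0\in\Int I_i$ and $J\subseteq I_i$ in Step~2. Since the $T_j$ are submersions, every $\alpha_j$ is differentiable at $T_j(\tau,s)$ for almost every $(\tau,s)\in J\times\Sigma$. Differentiate the equation in $\tau$, multiply by $B(s)$, and integrate. For almost every $\tau\in J$, this gives
\[
M(\tau)\alpha_i'(\tau)=-\int B\,\partial_xP\,\partial_\tau X\,ds-\sum_{j\neq i}\int B\,A_j\,\partial_\tau T_j\,\alpha_j'(T_j)\,ds.
\]
The right side is continuous in $\tau$ by \eqref{eq:push}, because the $\alpha_j'$ are bounded. Therefore, $\alpha_i$ is $C^1$ on $\Int I_i$. Thus, $a$ is $C^1$ on the open set $G\cap\bigcap_it_i^{-1}(\Int I_i)$, which is nonempty by \eqref{eq:closed}.
\end{proof}

\subsection{Algebraic independence}

An arbitrary relation among the $a_i$ need not satisfy the hypothesis of Proposition~\ref{prop:reg}. We show that a suitably minimal relation satisfies it in all blocks except possibly one, and that the remaining block can be replaced.

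\begin{proposition}\label{prop:indep}
For each $i$, let $a_i\in\K_i^{d_i}$, $d_i\geq0$, be algebraically independent over $\E_i$. Then, the entries of $a=(a_1,\dots,a_N)$ are algebraically independent over $\E$.
\end{proposition}

\begin{proof}
Suppose not, and take a counterexample for which $(d_N,\dots,d_1)$ is lexicographically least. After discarding empty blocks and renumbering the others in the same order, we have $d_i\geq1$ for all $i$. By Lemma~\ref{lem:level}(ii), each block is algebraically independent over $\E$, so $N\geq2$. Let $y$ be the last entry of $a_N$. By minimality, the other entries of $a$ are algebraically independent over $\E$, and $y$ is algebraic over the field that they generate over $\E$. Clearing denominators in its minimal polynomial gives a polynomial $P$ over $\E$ with
\[
P(a)=0,\qquad\partial_yP(a)\neq0.
\]

\smallskip
\noindent\textbf{Step 1: Replacing a block.} Fix $i$. Let $b$ be the tuple of entries of $a$ outside $a_i$, and let $w$ be the corresponding variables. Write $P(a_i,w)=\sum_{k=1}^m\lambda_ke_k(w)$ with $\lambda_k\in\K_i$ and $e_k\in\E[w]$. Number the terms so that $e_1(b),\dots,e_r(b)$ is a basis of the $\K_i$-span of $e_1(b),\dots,e_m(b)$. There is a tuple $c=(c_{kl})$ in $\K_i$ with
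\begin{equation}\label{eq:basis}
e_k(b)=\sum_{l\leq r}c_{kl}e_l(b),\quad k>r.
\end{equation}
Define polynomials over $\E$ by $Q_k(z,w)\coloneqq e_k(w)-\sum_{l\leq r}z_{kl}e_l(w)$ for $k>r$, so that $Q_k(c,b)=0$. The equation $P(a)=0$ means that $\lambda_l=-\sum_{k>r}\lambda_kc_{kl}$ for $l\leq r$. Hence, as polynomials in $w$,
\begin{equation}\label{eq:PQ}
P(a_i,w)=\sum_{k>r}\lambda_kQ_k(c,w).
\end{equation}
The left side is a nonzero polynomial, since $a_i$ is algebraically independent over $\E$. Thus, some $Q_k(c,\cdot)$ is nonzero, and $b$ is algebraically dependent over $\E(c)$. Let $c'$ be a maximal subtuple of $c$ that is algebraically independent over $\E_i$. Replacing $a_i$ by $c'$ gives another counterexample, so minimality implies that
\begin{equation}\label{eq:length}
c'\text{ has at least $d_i$ entries}.
\end{equation}

\smallskip
\noindent\textbf{Step 2: The blocks $i<N$ are nondegenerate.} Let $i<N$ and write $b=(b',y)$. We claim that the entries of $\partial_{z_i}P(a)$ are linearly independent over $\K_i$.

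Let $B$ be a transcendence basis of $\K_i$ over $\E_i$. A finite part of $B$, together with $b'$, is a family whose $N$th block has $d_N-1$ entries. By minimality, it is algebraically independent over $\E$, however large its $i$th block is. Hence, $B$ and $b'$ form a transcendence basis of $(\E\K_i)(b)$ over $\E$. Let $\mathcal D$ be the $\K_i$-linear space of derivations $\K_i\to\K_i$ that vanish on $\E_i$. By Lemma~\ref{lem:der}, every $\delta\in\mathcal D$ extends to a derivation of $(\E\K_i)(b)$ that vanishes on $\E$ and on $b'$.

Suppose that $\partial_{z_i}P(a)v=0$ for a nonzero $v\in\K_i^{d_i}$, and let $\delta\in\mathcal D$ satisfy $\delta a_i\in\K_iv$. Applying $\delta$ to $P(a)=0$ gives $\partial_yP(a)\,\delta y=0$. Therefore, $\delta b=0$ and $\delta(e_k(b))=0$ for all $k$. Applying $\delta$ to \eqref{eq:basis} now gives $\sum_{l\leq r}(\delta c_{kl})e_l(b)=0$, so that $\delta c=0$.

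The linear maps $\delta\mapsto\delta a_i$ and $\delta\mapsto\delta c'$ on $\mathcal D$ are both surjective, by Lemma~\ref{lem:der}. We have just shown that the second one factors through $\K_i^{d_i}/\K_iv$. Thus, $c'$ has at most $d_i-1$ entries. This contradicts \eqref{eq:length} and proves the claim.

\smallskip
\noindent\textbf{Step 3: The last block.} Apply Step~1 with $i=N$, and consider the system $Q(c,b)=0$, where $Q\coloneqq(Q_k)_{k>r}$. Its blocks are $a_1,\dots,a_{N-1}$ and $c$. The column of its Jacobian matrix that corresponds to $c_{kl}$ is $-e_l(b)$ times the $k$th unit vector, so these columns are linearly independent over $\K_N$. For $i<N$, differentiating \eqref{eq:PQ} gives
\[
\partial_{z_i}P(a)=\sum_{k>r}\lambda_k\,\partial_{z_i}Q_k(c,b).
\]
By Step~2, the columns of $\partial_{z_i}Q(c,b)$ are therefore linearly independent over $\K_i$. Proposition~\ref{prop:reg} applies and shows that the entries of $a_1$ belong to $\E_1$. This contradicts their algebraic independence over $\E_1$.
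\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
For each of the distinct fields $\K_t$ with $\nabla t\neq0$, choose one transcendence basis $B_t$ over $\E_t$. Distinct fields come from transversal functions. By Proposition~\ref{prop:indep}, the chosen bases are therefore jointly algebraically independent over $\E$. Complete their union to a transcendence basis of $\K$ over $\E$, and let $D_k$ be the extension of $\partial_k\colon\E\to\K$ that vanishes on this basis. Then, (i) holds.

If $\nabla t=0$, then (ii) holds with $a'=0$. Otherwise, let $\delta\colon\K_t\to\K_t$ be the extension of $d/dt$ that vanishes on $B_t$. The derivations $D_k$ and $(\partial_kt)\,\delta$ from $\K_t$ to $\K$ agree on $\E_t$ and on $B_t$. By Lemma~\ref{lem:der}, they are equal, and (ii) holds with $a'=\delta a$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:convex} and~\ref{thm:super}}\label{sec:proofs}

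With Theorem~\ref{thm:chain} available, Hilbert's counting argument applies to superpositions directly.

\begin{proof}[Proof of Theorem~\ref{thm:super}]
Consider the real polynomial ring in $x_1,\dots,x_n$ and $y_{j,l}$, where $1\leq j\leq N$ and $l\geq0$. Regard $p_j$ as the element $p_j(x,y_{1,0},\dots,y_{j-1,0})$. By induction on $j$, the rules
\[
\bar D_kx_k=1,\qquad\bar D_kx_m=0\quad(m\neq k),\qquad\bar D_ky_{j,l}=y_{j,l+1}\,\bar D_kp_j
\]
define $\R$-linear derivations $\bar D_1,\dots,\bar D_n$ of this ring. Let $F_\nu\coloneqq\bar D_1^{\nu_1}\cdots\bar D_n^{\nu_n}p_{N+1}$. The $\binom{n+r}{n}$ polynomials $F_\nu$ with $|\nu|\leq r$ involve only $x$ and the $y_{j,l}$ with $l\leq r$, that is, $n+N(r+1)$ variables. Hence, $Q((F_\nu)_{|\nu|\leq r})=0$ for some nonzero polynomial $Q$.

Now let $f$ be as in the theorem, and form the fields of Section~\ref{sec:germs} on an arbitrary nonempty open set $V\subseteq U$. We have $t_j\in\E$ and $u_j\in\K_{t_j}$. Starting from $u_{j,0}\coloneqq u_j$, Theorem~\ref{thm:chain} provides $u_{j,l}\in\K_{t_j}$ with $Du_{j,l}=u_{j,l+1}Dt_j$ for all $l$. By induction on $j$, the substitution $y_{j,l}\mapsto u_{j,l}$ carries $\bar D_k$ to $D_k$. It thus maps $F_\nu$ to $D_1^{\nu_1}\cdots D_n^{\nu_n}f$. For $|\nu|\leq r$, this equals $\partial^\nu f$, since the derivatives of $f$ of order less than $r$ belong to $\E$. So the continuous function $Q((\partial^\nu f)_{|\nu|\leq r})$ vanishes on a nonempty open subset of $V$. As $V$ is arbitrary, it vanishes on $U$.
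\end{proof}

For convex compositions, we first have to produce $C^1$ inner functions. Let $C\neq\R^3$ be an admissible cone with nonempty interior. In linear coordinates with $(0,0,1)\in\Int C$, it is the epigraph of a sublinear function $\gamma\colon\R^2\to\R$ that is $C^2$ outside finitely many closed \emph{exceptional rays}; we always list at least one such ray. By \eqref{eq:scal}, the function $f\coloneqq\varphi_{R,z^\ast}$ of Theorem~\ref{thm:convex} is therefore the value of a program
\begin{equation}\label{eq:prog}
\inf\big\{c(x,u)\ \big|\ u\in\R^m,\ \gamma_j(y_j(x,u))\leq w_j(x,u)\text{ for }j=1,\dots,N\big\},
\end{equation}
where $c,y_j,w_j$ are affine and the $\gamma_j$ are of the kind just described. A polyhedral constraint can be written as finitely many \emph{linear} constraints, by which we mean those with $\gamma_j=0$. The other constraints are called \emph{nonlinear}.

\begin{lemma}\label{lem:kkt}
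Suppose that the value $f$ of a program \eqref{eq:prog} is finite and $C^2$ on a nonempty open set $U$. Then, there are a nonempty open set $U'\subseteq U$, a possibly different program \eqref{eq:prog}, and $C^1$ functions $u,\lambda$ on $U'$ with the following properties at each $x\in U'$:
\begin{enumerate}[(i)]
\item $f(x)=c(x,u(x))$, and $y_j(x,u(x))$ avoids the exceptional rays for every nonlinear constraint.
\item The pair $(u(x),\lambda(x))$ solves the system
\begin{equation}\label{eq:kkt}
\partial_uc=\sum_{j=1}^N\lambda_j\,\partial_u\big(w_j-\gamma_j(y_j)\big),\qquad w_j=\gamma_j(y_j)\quad(1\leq j\leq N),
\end{equation}
and the Jacobian matrix of this system with respect to $(u,\lambda)$ is invertible there.
\end{enumerate}
\end{lemma}

\begin{proof}
Among all programs \eqref{eq:prog} whose value equals $f$ on some nonempty open set $V\subseteq U$, choose one that minimizes first the number of nonlinear constraints, then $m$, and then $N$. Write $L_j\coloneqq(y_j,w_j)$ and $C_j\coloneqq\epi(\gamma_j)$, and let $S$ be the set of feasible pairs $(x,u)$.

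\smallskip
\noindent\textbf{Step 1: Slater's condition holds for every $x\in V$.} Suppose that the $j$th constraint is an equality throughout $S$. Then, $L_j(S)$ lies in the intersection of $C_j$ with a supporting plane, which is a polyhedral cone. By minimality, the constraint is linear, so $w_j=0$ on $S$. The projection of $S$ contains the open set $V$. Hence, either $w_j$ vanishes identically and the constraint can be deleted, or $w_j$ depends on $u$ and a variable can be eliminated. Both contradict minimality.

Averaging, we get a point of $S$ at which all constraints are strict. By convexity, they are all strict on $\Int S\neq\emptyset$. Every $x\in V$ is the projection of a point of $\Int S$ \citep[Theorem~6.6]{rock}.

\smallskip
\noindent\textbf{Step 2: The optimal set is nonempty and compact for every $x\in V$.} Otherwise, a sublevel set of the program is unbounded. Then, there is $d\neq0$ with $(\partial_uc)d\leq0$ and $d_j\coloneqq(\partial_uL_j)d\in C_j$ for all $j$. Since $f$ is finite, $(\partial_uc)d=0$. Replace each $C_j$ by $\cl(C_j+\R d_j)$. This cone is either $C_j$ or polyhedral, and its interior is $\Int C_j+\R d_j$.

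Fix $x\in V$ and a feasible point of the relaxed program. If we move it slightly toward a Slater point and then add a large multiple of $d$, it becomes feasible for the original program. Thus, the two programs have the same value on $V$. The relaxed program is invariant under translations along $d$, so one variable can be removed. This contradicts minimality.

\smallskip
\noindent\textbf{Step 3: Multipliers.} For each $x\in V$, choose an extreme point $u$ of the optimal set. By the Karush--Kuhn--Tucker theorem \citep[Theorems~28.2,~28.3]{rock}, there are $\lambda_j\geq0$, vanishing for inactive constraints, and subgradients $\xi_j$ of $\gamma_j$ at $y_j(x,u)$ such that the affine function
\[
\Lambda\coloneqq c-\sum_j\lambda_j\big(w_j-\ip{\xi_j,y_j}\big)
\]
does not depend on $u$. Conversely, these conditions imply the optimality of a feasible point. We choose multipliers with as few nonzero $\lambda_j$ as possible. Then, the vectors $\partial_u(w_j-\ip{\xi_j,y_j})$ with $\lambda_j>0$ are linearly independent.

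For any solution of the optimality conditions at $x$, we have $\ip{\xi_j,\cdot}\leq\gamma_j$ with equality at $y_j(x,u)$. Hence, $\Lambda\leq f$ with equality at $x$, so $\Lambda$ is the tangent of $f$ at $x$. If $u'$ is optimal at $x'$, and if $x,x'$ lie in a fixed closed ball in $V$, it follows that
\begin{equation}\label{eq:slack}
\sum_j\lambda_j\big(w_j(x',u')-\ip{\xi_j,y_j(x',u')}\big)=f(x')-\Lambda(x')\leq C|x'-x|^2,
\end{equation}
where every term of the sum is nonnegative.

\smallskip
\noindent\textbf{Step 4: Removing degenerate constraints.} For the data chosen at $x$, each constraint falls under at least one of the following cases:
\begin{enumerate}[(a)]
\item $\lambda_j=0$.
\item It is nonlinear and $y_j$ lies on an exceptional ray.
\item It is nonlinear, $\lambda_j>0$, the point $y_j$ lies in a closed disc with rational center and radius that avoids the exceptional rays, and $\nabla^2\gamma_j(y_j)=0$.
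\item The conditions in (c) hold, except that $\nabla^2\gamma_j(y_j)\neq0$.
\item It is linear and $\lambda_j>0$.
\end{enumerate}
As the \emph{type} of $x$, we record one case for each $j$, the rays and discs involved, and an integer $K$ such that $|u|\leq K$ and all positive $\lambda_j$ lie in $[1/K,K]$. There are countably many types. By Baire's theorem, the points of one type are dense in an open ball $V'$ with $\cl V'\subseteq V$. The subgradients of $\gamma_j$ are bounded, so we may pass to limits. At \emph{every} point of $V'$, this gives a solution of the optimality conditions that satisfies the recorded bounds and the recorded cases among (a), (b), (c).

If (a) is recorded, then deleting the constraint does not change the value on $V'$. If (b) is recorded, then restricting $y_j$ to the ray does not change the value on $V'$ and makes the constraint polyhedral. Both contradict minimality.

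In cases (c) and (d), choose linear coordinates on $\R^2$ in which the points of the disc have the form $(s,st)$ with $s\geq1$. Then, $\gamma_j(s,st)=s\,g_j(t)$, where $g_j\coloneqq\gamma_j(1,\cdot)$ is convex, and it is $C^2$ near the relevant values of $t$.

Suppose that (c) is recorded. Let $t,t'$ be the values of $t$ at $x,x'\in V'$. By \eqref{eq:slack},
\[
g_j(t')-g_j(t)-g_j'(t)(t'-t)\leq CK|x'-x|^2.
\]
Write $g_j'(t')-g_j'(t)=\kappa\,(t'-t)$, with $\kappa\coloneqq0$ if $t'=t$. Adding the same inequality with $x,x'$ exchanged gives $0\leq\kappa\,(t'-t)^2\leq2CK|x'-x|^2$. It follows that $\kappa\to0$ as $x'\to x$. Indeed, along a sequence with $\kappa\geq\varepsilon>0$, we would have $t'\to t$ and hence $\kappa\to g_j''(t)=0$. Therefore,
\[
|g_j'(t')-g_j'(t)|^2\leq2CK\kappa\,|x'-x|^2=o(|x'-x|^2).
\]
So the slope $g_j'(t)$, as a function of $x$, has derivative zero throughout $V'$ and is constant. A convex function has only one tangent with a given slope, so $\xi_j$ is constant as well. The optimality conditions then remain valid on $V'$ if the constraint is replaced by the linear constraint $\ip{\xi_j,y_j}\leq w_j$. This again contradicts minimality.

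\smallskip
\noindent\textbf{Step 5: Invertibility.} Take a point $x^0\in V'$ of the recorded type, with the data chosen in Step~3. Only (d) and (e) occur. Hence, \eqref{eq:kkt} holds at $x^0$ with all $\lambda_j>0$, and its Jacobian matrix is
\[
\begin{pmatrix}H&-\Gamma^\top\\ \Gamma&0\end{pmatrix},\qquad H\coloneqq\sum_j\lambda_j(\partial_uy_j)^\top\nabla^2\gamma_j(y_j)\,\partial_uy_j,
\]
where $\Gamma$ has the linearly independent rows $\partial_u(w_j-\gamma_j(y_j))$. This matrix is invertible if $H$ is positive definite on $\ker\Gamma$.

Let $\Gamma d=0$ and $d^\top Hd=0$. In case (d), the matrix $\nabla^2\gamma_j(y_j)$ is positive semidefinite with kernel $\R y_j$, so $(\partial_uy_j)d\in\R y_j$. Since $\gamma_j$ is linear along rays, the points $u\pm\varepsilon d$ satisfy all constraints with equality for small $\varepsilon$. They are optimal because $(\partial_uc)d=\lambda^\top\Gamma d=0$. As $u$ is an extreme point, $d=0$.

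The system \eqref{eq:kkt} is $C^1$, so the implicit function theorem gives a $C^1$ solution near $x^0$ with all $\lambda_j>0$. By convexity, $u(x)$ is optimal, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Apply Lemma~\ref{lem:kkt} to $f=\varphi_{R,z^\ast}$. Shrink $U'$ so that, for each nonlinear constraint, we have $y_j=(s_j,s_jt_j)$ with $s_j>0$ in suitable linear coordinates, and let $g_j\coloneqq\gamma_j(1,\cdot)$. Then, $g_j$ is $C^2$ near the range of $t_j$, and $t_j$ is a rational function of $(x,u)$.

Form the fields of Section~\ref{sec:germs} on $U'$. The entries of $u,\lambda$ and the $t_j$ belong to $\E$. Put $g_{j,l}\coloneqq g_j^{(l)}(t_j)$ for $l=0,1,2$. By Theorem~\ref{thm:chain}, this sequence can be continued in $\K_{t_j}$ so that
\[
Dg_{j,l}=g_{j,l+1}\nabla t_j\quad\text{for all }l\geq0.
\]
Let $\F_r$ be the field generated over $\R$ by the entries of $x,u,\lambda$ and by the $g_{j,l}$ with $l\leq r$. The partial derivatives of the system \eqref{eq:kkt} with respect to $x,u,\lambda$ lie in $\F_2$. By implicit differentiation, so do the partial derivatives of $u$ and $\lambda$, and hence those of the $t_j$. It follows that $D_k\F_r\subseteq\F_{r+1}$ for all $k$ and $r\geq1$.

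We have $f=c(x,u)\in\F_1$, and all derivatives of $f$ belong to $\E$. Hence, $\partial^\nu f\in\F_{r+1}$ for $|\nu|\leq r$. The transcendence degree of $\F_{r+1}$ over $\R$ is at most $n+m+N(r+3)$. Since $n\geq2$, this is less than $\binom{n+r}{n}$ for large $r$. Therefore, some nonzero real polynomial in $(\partial^\nu f)_{|\nu|\leq r}$ vanishes on a nonempty open subset of $U'$. The last assertion follows from the identity theorem for analytic functions.
\end{proof}

\section{Conclusion}\label{sec:conc}

Analytic functions of two or more variables satisfy algebraic differential equations whenever they are superpositions of $C^1$ univariate functions, or scalarizations of convex compositions with piecewise $C^2$ univariate ingredients. In particular, analyticity and a positive definite Hessian do not guarantee either representation.

Two cases are left open. First, our argument needs inner functions with continuous gradients on an open set, so it does not cover superpositions of Lipschitz functions or compositions with arbitrary convex cones in $\R^3$. Second, we do not know whether every analytic function of three variables is a superposition of $C^1$ functions of two variables. Distinct inner maps can then share a nonconstant invariant function, so Proposition~\ref{prop:indep} would have to be replaced by a relative version.

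\end{document}
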